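\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}

\begin{document}
\title{\bf A Goodness-of-Fit Test that Adapts to the Error Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression models are usually checked without knowledge of the error distribution, although the smallest detectable departure from a model depends strongly on it. How much power does this ignorance cost? We answer the question for unimodal errors and departures of H\"older smoothness $s$ in $d$ dimensions. Our test compares the observations with a residual-bootstrap sample on sets learned from the residuals, and it controls its level in finite samples for every error distribution. If $s\le d/2$, it attains the Hellinger separation rate of the best distribution-free test tailored to the true error density, up to a logarithmic factor and simultaneously over bounded unimodal densities. If $s>d/2$, no test can do this. The unavoidable loss is a factor $n^{\tau+o(1)}$, where $\tau=4s(2s-d)/\{3(4s+d)^2\}$, and our test attains this exponent under a Lipschitz condition near the mode. Examples cover smooth errors, errors with an edge, and densities with many jumps.
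\end{abstract}

\section{Introduction}
A model is trusted because it survives checking, and a check is worth as much as the departures it would have detected. \citet{jiang2020} proposed to check a regression model by adding resampled residuals to the fitted values and comparing the resulting sample of $(X,Y^*)$ with the observed sample of $(X,Y)$. The comparison uses a maximum of adjusted chi-squared (MAC) statistics. It needs no model for the errors, and it looks at the whole distribution of the response. That paper studies consistency, and leaves open the quantitative relation between the two-sample comparison and the distance from the true model to the working model. Behind this lies a basic question: can a test that is not told the error distribution detect everything that it could detect if it were told?

As a motivating example, let $Y=f(X)+\varepsilon$ with $X\sim U(0,1)$ and $f$ Lipschitz, and let the working model be a straight line. With normal errors, the smallest detectable departure has size $n^{-2/5}$. With uniform errors of the same variance, we will see that it has size $n^{-2/3}$, up to logarithms. The additional information lies in the few residuals near the ends of their range. For a general density it may be spread over many steep stretches at unknown places. These places have to be learned from residuals that are themselves distorted by the departure we are looking for.

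The minimax theory of model checking \citep{ingster1993,horowitz2001,guerre2002} gives the rate $n^{-2s/(4s+d)}$. Its lower bounds rest on regular errors, and its tests, which are built from averages of residuals, are only guaranteed this rate for other errors. The multiscale signed rank test of \citet{rohde2008} is distribution-free under symmetric errors and adapts to smoothness, for a simple null hypothesis and the supremum norm. \citet{sen2014} and \citet{berrett2019} check linear models by testing independence of errors and covariates. Faster rates are known for one-sided errors, in estimation \citep{jirak2014} and in testing a Poisson support boundary \citep{reiss2019}. The $\rho$-estimators of \citet{baraud2017} estimate a regression function in Hellinger loss with an unknown error density. None of these works determines the detection boundary for each error density and asks whether one test reaches all of these boundaries.

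In parametric problems this is the question of adaptation \citep{stein1956,hajek1962,bickel1982}. The classical answers are asymptotic for a fixed density with finite Fisher information. Finite-sample answers are recent, and they concern a location parameter \citep{gupta2023,compton2025}. The closest work is \citet{compton2025}, who show that the Hellinger benchmark is nearly attainable for mixtures of symmetric log-concave densities, but not for all symmetric unimodal ones.

We show that in model checking the answer depends on the alternatives. We first find a benchmark $r_n(p)$ for each error density $p$. One test attains it, up to logarithms, for all bounded unimodal densities when $s\le d/2$. Adaptation fails when $s>d/2$, and we find the exact exponent of the loss. The threshold has a simple meaning. A unimodal density has about $n^{1/3}$ features that $n$ residuals can resolve \citep{birge1987}. The classical testing boundary is $n^{d/(4s+d)}$ units of information. Adaptation is free exactly when the second number is at least the first.

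Section 2 states the problem, the test and the main theorems. Section 3 works out examples, and Section 4 discusses the limits of the results. The longer proofs are in the Appendix.

\section{Statistical Model Assessment}
We begin with the benchmark. We then describe the two-sample comparison and the algorithm, and finally show that the algorithm cannot be substantially improved.

\subsection{Regression Model}
We observe $n$ independent copies of $(X,Y)$, where
\begin{equation}\label{model}
Y=f(X)+\varepsilon,\qquad X\in[0,1]^d,\qquad \varepsilon\text{ is independent of }X .
\end{equation}
The working model is a class $\cG$ of functions with a free intercept. Thus $H_0$ states that $f-g$ is constant for some $g\in\cG$. Fix $\alpha\in(0,1)$. We call a test \emph{valid} if it rejects with probability at most $\alpha$ under $H_0$, for \emph{every} distribution of $\varepsilon$.

Let $\Sigma(s,C)$ be the H\"older ball: the derivatives of order $0,\dots,\lceil s\rceil-1$ are bounded by $C$, and the highest ones are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $C$. Fix $s>0$ and $K\ge10$. We study power under the following assumptions.

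\textbf{Assumption A.} The density of $X$ lies between $1/K$ and $K$, and $f\in\Sigma(s,1)$.

\textbf{Assumption B.} $\cG\subset\Sigma(s,1/2)$ is nonempty. For $0<\epsilon\le1$ it contains an $\epsilon$-net in the supremum norm with at most $(K/\epsilon)^K$ elements.

\textbf{Assumption C.} The error density $p$ belongs to the class $\cU$ of unimodal densities that have a mode $y_0\in[-K,K]$, are bounded by $K$, and are at least $1/K$ on some interval of length $1/K$.

Assumption B covers bounded smooth parametric models. Assumption C requires no symmetry, continuity or moments, and $p$ may change with $n$. We write $\cU_0$ for the densities in $\cU$ such that $\sqrt p$ is $K$-Lipschitz on each of $(y_0-1/K,y_0)$ and $(y_0,y_0+1/K)$. These may jump at the mode, and they satisfy no further condition away from it.

Define
\[
h(t)=\int\Big(\sqrt{p(y-t)}-\sqrt{p(y)}\Big)^2dy,\qquad
H_p(f)=\inf_{g\in\cG,\ c\in\mathbb R}E\,h\big(f(X)-g(X)-c\big).
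\]
So $H_p(f)$ is the squared Hellinger distance from the true model to the working model, when both have error density $p$.

\textbf{Problem A: Model Assessment with Unknown Errors.} \textit{How large must $H_p(f)$ be for a valid test to detect the departure? Can one test reach this boundary for all $p$?}

The benchmark is
\begin{equation}\label{rate}
r_n(p)=\inf_{0<b\le1}\big\{h(b)+n^{-1}b^{-d/(2s)}\big\}.
\end{equation}

\begin{theorem}\label{oracle}
Let $X$ be uniform and let Assumption B hold. For every $\epsilon>0$ there is $c>0$ such that the following holds for all large $n$. For every $p\in\cU$ and every valid test, which may be designed for $p$, there is $f\in\Sigma(s,1)$ with $H_p(f)\ge c\,r_n(p)$ at which the power is at most $\alpha+\epsilon$.
\end{theorem}

\textbf{Remark 1.} \textit{The competitor in Theorem~\ref{oracle} knows the error density under the alternative, but it may not reject a correct regression function because the errors have an unexpected shape. This is the requirement that motivates the residual bootstrap in \citet{jiang2020}.}

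Throughout, $L=\log n$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve constants that depend only on $s,d,K,\alpha$. A number is \emph{dyadic} if it is an integer power of $2$.

\subsection{Two-sample Distribution Comparison}
Let $(X_i,e_i)$, $i\le N$, be independent copies of a pair $(X,e)$ of covariate and residual. Let $e_1^*,\dots,e_N^*$ be further independent copies of $e$. The samples $(X_i,e_i)$ and $(X_i,e_i^*)$ share their covariates, so we treat them as matched pairs.

Fix a set $A\subset\mathbb R$ and a partition $\cB$ of $[0,1]^d$ into $D$ congruent cubes. For $B\in\cB$, let $P_B$ and $Q_B$ be the numbers of points of the two samples in $B\times A$. Put $W_i=1_A(e_i)-1_A(e_i^*)$ and $N_B=\sum_{i:X_i\in B}W_i^2$. The local statistic is
\[
S(A,\cB)=\frac TU,\qquad T=\sum_B\big\{(P_B-Q_B)^2-N_B\big\},\qquad U^2=\sum_{B:N_B\ge2}N_B^2,
\]
with $0/0=0$. Its population signal is
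\[
V(A,\cB)=\Var\sqrt{\bar\phi(X)},\qquad\text{where }\bar\phi(x)=P(e\in A\mid X\in B)\text{ for }x\in B .
\]

\begin{lemma}\label{two}
Let $\lambda\ge1$. (1) If $e$ and $X$ are independent, then $P(S>4\lambda)\le e^{1-\lambda}$. (2) If the density of $X$ lies between $1/K$ and $K$, and $NV(A,\cB)\ge C\lambda\sqrt D$ for a large enough $C$, then $P(S>4\lambda)\ge3/4$.
\end{lemma}
\begin{proof}[Proof of (1)]
Condition on all $X_i$ and $|W_i|$, and suppose $U>0$. The nonzero $W_i$ are independent random signs. Cubes with $N_B\le1$ contribute nothing to $T$. A sum $Z$ of $k$ random signs satisfies $Ee^{tZ^2}\le(1-2tk)^{-1/2}$, so $\log Ee^{t(Z^2-k)}\le2t^2k^2$ for $0\le t\le1/(4k)$. Taking $t=1/(4U)$ gives $Ee^{S/4}\le e^{1/8}$, and Markov's inequality applies.
\end{proof}
Part (2) is proved in Appendix A.2.

\subsection{The Algorithm}
Intervals are not enough as sets $A$, because the information may be scattered over many steep stretches of $p$. Searching over all unions of intervals would make the critical value too large. We therefore learn a short list of unions from a separate sample of residuals.

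Let $\eta$ be the largest dyadic number not exceeding $n^{-2}$. Given a sample of residuals with empirical distribution $\hat Q$, the list $\cA$ consists of two types of sets.
\begin{enumerate}
\item All intervals $(y_1,y_2]$ whose endpoints are infinite or lie in $\eta\mathbb Z\cap[-2n,2n]$.
\item For dyadic $\ell\in[\eta,n]$, let $I_j=(j\ell,(j+1)\ell]$ and $\hat z_j=\hat Q(I_j)^{1/2}$. For each dyadic $a\in[1/n,1]$, each sign, and all integers $j_1\le j_2$ in $[-2n/\ell,2n/\ell]$, include
\begin{equation}\label{sets}
\bigcup\big\{I_{j-4}\cup\dots\cup I_{j+4}:\ j_1\le j\le j_2,\ \ \pm(\hat z_{j-2}-\hat z_{j+2})\ge a/2\big\}.
\end{equation}
\end{enumerate}
A set of the second type collects the places where a histogram of the residuals falls, or rises, steeply.

\begin{algorithm}[ht]
\caption{Adaptive Goodness-of-Fit Test}
\begin{algorithmic}[1]
\STATE Draw $\xi\sim U(0,\eta)$. Take a smallest $\alpha\eta/(2n)$-net $\cG_n\subset\cG$.
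\STATE Form $J=\lceil L^2\rceil$ disjoint blocks of observations, each consisting of three parts of size $N=\lfloor n/(3J)\rfloor$.
\FOR{$g\in\cG_n$}
\STATE Compute the residuals $e_i=Y_i-g(X_i)+\xi$.
\STATE In each block, build $\cA$ from the first part. Use the second part as the $(X_i,e_i)$ and the residuals of the third part as the $e_i^*$.
\STATE Let ${\rm MAC}(g)$ be the maximum of $S(A,\cB)$ over the blocks, over $A\in\cA$, and over partitions into at most $n^2$ cubes of dyadic side.
\ENDFOR
\STATE Reject $H_0$ if $\min_{g\in\cG_n}{\rm MAC}(g)>4\lambda_n$. Here $\lambda_n=1+\log(2\mathcal N_n/\alpha)$, and $\mathcal N_n$ is the number of index choices in line 6.
\end{algorithmic}
\end{algorithm}

The algorithm uses neither $p$ nor $s$. Both $\mathcal N_n$ and $|\cG_n|$ are polynomial in $n$, so $\lambda_n\lesssim L$. Taking the least favourable parameter value is a standard device; see \citet{dufour2006}.

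\begin{theorem}\label{level}
Algorithm 1 is valid for every $n$ and every distribution of $X$.
\end{theorem}
\begin{proof}
Suppose $f-g_0$ is constant, with $g_0\in\cG$. Condition on $\xi$ and on the first parts of the blocks. Lemma~\ref{two}(1) and a union bound give $P({\rm MAC}(g_0)>4\lambda_n)\le\alpha/2$. Let $g\in\cG_n$ be nearest to $g_0$. The statistic depends on the residuals only through their cells in the grid $\eta\mathbb Z$. Since $\xi$ is uniform, each residual changes its cell with probability at most $\alpha/(2n)$ when $g_0$ is replaced by $g$. Hence ${\rm MAC}(g)={\rm MAC}(g_0)$ with probability at least $1-\alpha/2$.
\end{proof}

Our main result concerns power. For $s>d/2$, put
\begin{equation}\label{tau}
\tau=\frac{4s(2s-d)}{3(4s+d)^2}.
\end{equation}

\begin{theorem}\label{power}
Under Assumptions A--C, the following statements hold for all $n\ge n_0(s,d,K,\alpha)$.
\begin{enumerate}
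\item[(1)] If $s\le d/2$, then for every $p\in\cU$, Algorithm 1 has power at least $1-1/n$ whenever $H_p(f)\ge L^{26}r_n(p)$.
\item[(2)] If $s>d/2$, then for every $p\in\cU_0$, Algorithm 1 has power at least $1-1/n$ whenever $H_p(f)\ge L^{26}n^\tau r_n(p)$.
\item[(3)] For every $s$ and every $p\in\cU_0$, there is a valid test, depending on $p$, with power at least $1-1/n$ whenever $H_p(f)\ge L^{26}r_n(p)$.
\end{enumerate}
\end{theorem}

\textbf{Remark 2.} \textit{Parts (1) and (3), with Theorem~\ref{oracle}, show that $r_n(p)$ is the detection boundary for known $p$, up to a logarithmic factor. We have not tried to reduce the power of the logarithm.}

\textbf{Remark 3.} \textit{The proof gives a quantitative link between model distance and two-sample comparison. Apart from logarithms and an approximation error, the signal $NV$ on the best learned set is at least $\min\{nH,(nH)^2/n^{1/3}\}$, where $H=H_p(f)$ and $p\in\cU_0$. It has to exceed $\sqrt D$.}

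\subsection{The Price of Unknown Errors}
The factor $n^\tau$ in Theorem~\ref{power}(2) is a property of the problem.

\begin{theorem}\label{price}
Let $s>d/2$, let $X$ be uniform, and let Assumption B hold. Fix $\tau'<\tau$. For every sequence of valid tests there are $p_n\in\cU_0$ and $f_n\in\Sigma(s,1)$ such that $H_{p_n}(f_n)\ge n^{\tau'}r_n(p_n)$ for all large $n$, and the power at $(f_n,p_n)$ is at most $\alpha+o(1)$.
\end{theorem}

Thus adaptation up to logarithms is possible over $\cU$ if and only if $s\le d/2$. Over $\cU_0$, the smallest possible worst-case loss for $s>d/2$ is $n^{\tau+o(1)}$.

\section{Examples}
The examples are analytic. In each of them $K$ is taken large enough. Write $b_n=n^{-2s/(4s+d)}$.

\textbf{Example 1: Regular errors.} For a fixed $p\in\cU$ with finite Fisher information, such as the normal, Laplace or Cauchy density, $h(t)\asymp t^2$ on bounded intervals. Then $r_n(p)\asymp b_n^2$, and $H_p(f)$ is comparable to the squared $L_2$ distance from the model. By Lemma~\ref{suff}(b) in the Appendix, Algorithm 1 attains this classical rate, up to logarithms, for every $s$.

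\textbf{Example 2: Errors with an edge.} For gamma errors with shape $\beta\in[1,2)$, we have $h(t)\asymp|t|^\beta$ on bounded intervals \citep[Chapters V and VI]{ibragimov1981}. The same holds for uniform errors with $\beta=1$. Formula~(\ref{rate}) gives the separation rate $n^{-2s/(2s\beta+d)}$ in the $L_\beta$ norm. By Lemma~\ref{suff}(c), Algorithm 1 attains it, up to logarithms, for every $s$. Taking $s=d=\beta=1$ gives the rate $n^{-2/3}$ of the Introduction.

\textbf{Example 3: Many jumps.} Replace the Cauchy density on $[1,2]$ by its averages over $k$ equal subintervals, where $k$ may grow with $n$. Then $h(t)\asymp t^2+|t|/k$ on bounded intervals, and
\[
r_n(p)\asymp\max\big\{b_n^2,\ n^{-1}(n/k)^{d/(2s+d)}\big\}.
\]
When $k<1/b_n$, this corresponds to departures of amplitude $(k/n)^{2s/(2s+d)}$, which is smaller than $b_n$. Each jump carries only about a fraction $1/k$ of the information. For $s\le d/2$, Algorithm 1 uses all the jumps without knowing their number or their locations.

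\textbf{Example 4: Size of the loss.} For Lipschitz departures, adaptation is free when $d\ge2$, and costs $n^{4/75+o(1)}$ when $d=1$. For $s=2$ it is free when $d\ge4$. As $s/d\to\infty$, the exponent $\tau$ increases to $1/6$.

\section{Discussion}
Comparing the data with a residual-bootstrap sample is enough for nearly optimal model checking under unimodal errors, provided that the sets on which we compare are learned from the residuals. Rough alternatives and additional covariates make detection harder, but they also remove the cost of not knowing the errors.

The results have limits. The logarithmic factors are large, so the theorems identify rates and do not describe performance in small samples. For $s>d/2$, the matching upper bounds are proved for $\cU_0$ only. A very narrow peak at the mode may change the benchmark itself in that range. Independence of $\varepsilon$ and $X$ is part of the null hypothesis, so heteroscedasticity counts as lack of fit. It would be interesting to remove the logarithms and to treat multimodal errors.

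\section*{Appendix}
\setcounter{subsection}{0}\setcounter{theorem}{0}\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Discussion on the Hellinger Modulus}
Let $p\in\cU$ and $u=\sqrt p$. The function $h$ is even and continuous. It is nondecreasing on $[0,\infty)$. Indeed, $\int u(y)u(y-t)\,dy$ is an integral of overlaps $|I\cap(I'+t)|$ of level sets of $u$, and these are nested intervals. Moreover,
\begin{equation}\label{mod}
h(\lambda t)\le\lceil\lambda\rceil^2h(t)\quad(\lambda>0),\qquad t^2\lesssim h(t)\le2K|t|\quad(|t|\le16).
\end{equation}
The first bound is the triangle inequality in $L_2$. For the others, let $\rho=\int|p(y-t)-p(y)|\,dy$, so that $\rho^2/4\le h(t)\le\rho$. We have $\rho\le2K|t|$ because $p$ has total variation at most $2K$. We have $\rho\gtrsim|t|$ because some interval of length $|t|$ has probability at least $K^{-1}\min(|t|,1/K)$.

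Consequently, for large $n$ the equation $h(b)=n^{-1}b^{-d/(2s)}$ has a unique solution $b_*$, and
\begin{equation}\label{bstar}
1/n\le b_*\lesssim b_n,\qquad r_n(p)\asymp h(b_*)=n^{-1}b_*^{-d/(2s)}\gtrsim b_n^2 .
\end{equation}

\subsection{Proofs}
From now on, $n$ is large.

\medskip\noindent\textbf{Proof of Lemma~\ref{two}(2)}

Let $\pi_B=P(X\in B)$, $q=P(e\in A)$, $m_B=E(W\mid X\in B)$ and $v_B=E(W^2\mid X\in B)$. Then $m_B=\bar\phi-q$ on $B$, and $v_B\le|m_B|+2q$. Put
\[
\mathsf E=N^2\sum_B\pi_B^2m_B^2,\qquad \mathsf F^2=N^2\sum_B\pi_B^2v_B^2 .
\]
The statistic $T$ is the sum of $W_iW_j$ over ordered pairs $i\ne j$ in the same cube. Hence $ET\ge\mathsf E/2$ and $EU^2\le2\mathsf F^2$. The variance formula for U-statistics gives
\[
\Var T\le4N^3\sum_B\pi_B^3m_B^2v_B+2\mathsf F^2\le4\mathsf E\mathsf F+2\mathsf F^2 .
\]
Also $\mathsf F\le\sqrt{\mathsf E}+2Nq\sqrt{K/D}$. Since $(x-q)^2\ge q(\sqrt x-\sqrt q)^2$, we have $\Var\bar\phi\ge qV$, and clearly $q\ge V$. Therefore
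\[
\mathsf E\ge\frac{N^2qV}{KD}\ge\max\Big\{\frac{C\lambda Nq}{K\sqrt D},\ \frac{C^2\lambda^2}K\Big\}.
\]
For large $C$ this makes $\mathsf E/(\lambda\mathsf F)$ as large as we wish. The inequalities of Chebyshev and Markov then give $T\ge\mathsf E/4>16\lambda\mathsf F$ and $U\le4\mathsf F$, each with probability at least $7/8$.\qed

\medskip
The next lemma reduces a general departure to two groups of cubes whose shifts differ at a single scale.

\begin{lemma}\label{groups}
Let $\delta\in\Sigma(s,4)$, and let $\delta(X)$ have median $0$. Put $H=Eh(\delta(X))$. Let $b\in[1/n,1]$ satisfy $h(b)\le H/2$. There are a dyadic $\Delta\in(b,4]$, a number $\gamma\in(0,1]$, a number $t_0=\pm\Delta/4$, and a partition $\cB$ into $D\lesssim\Delta^{-d/s}$ cubes of dyadic side, with the following properties.
\begin{enumerate}
\item[(i)] $h(\Delta)\ge H/(4L)$, $\ \gamma h(\Delta)\ge H/(4L^5)$, and $E[h(\delta);|\delta|>\Delta]\le2h(\Delta)/L^3$.
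\item[(ii)] There are two unions of cubes of $\cB$ whose probabilities have product $\gtrsim\gamma$, such that $\delta-t_0\in[\Delta/8,4\Delta]$ on one and $\delta-t_0\in[-4\Delta,-\Delta/8]$ on the other.
\end{enumerate}
\end{lemma}
\begin{proof}
For dyadic $\Delta\le4$, let $\mathcal C_\Delta$ be the partition into cubes whose side is the largest dyadic number not exceeding $c_1\Delta^{1/s}$. If the constant $c_1$ is small, $\delta$ is within $\Delta/400$ of a Taylor polynomial on each cube. Split each cube into $M_0^d$ subcubes, where $M_0$ is a large dyadic constant. By equivalence of norms on polynomials of bounded degree, the oscillation of $\delta$ on a subcube is at most $(\sigma+\Delta)/100$. Here $\sigma$ is the supremum of $|\delta|$ on the parent cube.

Let $\gamma(\Delta)$ be the total probability of the cubes in $\mathcal C_\Delta$ with $\Delta/2<\sigma\le\Delta$, and put $G(\Delta)=\gamma(\Delta)h(\Delta)$. For $x$ with $\delta(x)\ne0$, take the smallest $\Delta$ for which the cube of $\mathcal C_\Delta$ containing $x$ has $\sigma\le\Delta$. The partitions are nested, so this cube has $\sigma>\Delta/2$. Also $|\delta(x)|\le\Delta$. Hence, for every $t>0$,
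\begin{equation}\label{tail}
P(|\delta|>t)\le\sum_{\Delta>t}\gamma(\Delta),\qquad E[h(\delta);|\delta|>t]\le\sum_{\Delta>t}G(\Delta).
\end{equation}
There are at most $2L$ scales above $b$. So the maximum $G^*$ of $G$ over these scales is at least $H/(4L)$. Choose the \emph{largest} $\Delta$ with $G(\Delta)\ge G^*/L^4$, and set $\gamma=\gamma(\Delta)$. Since $h$ is monotone, $h(\Delta)\ge G^*$. The values of $G$ at larger scales sum to at most $2G^*/L^3$. With (\ref{tail}), this gives (i) and $P(|\delta|>\Delta)\le2/L^3$.

Let $\cB$ consist of the subcubes at this scale. Every cube with $\Delta/2<\sigma\le\Delta$ has a subcube on which $\delta$ has constant sign and $3\Delta/8\le|\delta|\le\Delta$. The subcubes of one sign, say the positive one, have probability $\gtrsim\gamma$.

Every cube with $\sigma>2\Delta$ has a subcube on which $|\delta|>\Delta$. These cubes therefore have total probability $O(L^{-3})$. The subcubes of the remaining cubes that meet $\{\delta\le0\}$ have probability at least $1/4$, and $-2\Delta\le\delta\le\Delta/8$ on them. Take $t_0=\Delta/4$. The negative sign is symmetric.
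\end{proof}

We now show that the list $\cA$ contains a set that separates the two groups. Given a scale $\ell_0$, put $w=\ell_0/32$ and $\phi_A(t)=\int_Ap(y-t)\,dy$. If $\phi_A$ is monotone on $[-\ell_0,\ell_0]$, define
\begin{equation}\label{Gamma}
\Gamma(A)=\Big(\sqrt{\phi_A(w)}-\sqrt{\phi_A(-w)}\Big)^2\ge\frac{\{\phi_A(w)-\phi_A(-w)\}^2}{4\max\phi_A(\pm w)} .
\end{equation}
Otherwise put $\Gamma(A)=0$.

\begin{lemma}\label{learn}
Let $p$ be a member of $\cU$ translated by at most $4$. Let $\ell_0\in[1/n,16]$ be dyadic, and put $h_0=h(\ell_0)$.

(1) Some half-line in $\cA$ has $\Gamma\gtrsim\ell_0^2$.

(2) Let $\cA$ be built from $m\le n^2$ independent draws from $Q$. Suppose that
\[
\int\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2\le2h_0/L^3,
\]
where $Q'$ is a mixture of shifts of $p$ by at most $\ell_0$. Suppose also that $h_0\ge L^5/\min(m,n)$, and that $b\le\ell_0$ satisfies $h(b)\le h_0/L$. Then, with probability at least $3/4$,
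\[
\max_{A\in\cA}\Gamma(A)\gtrsim L^{-6}\min\{h_0,\ m^{2/3}h_0^2,\ h_0b/\ell_0\}.
\]
The last term may be omitted if $p$ is a translate of a member of $\cU_0$.
\end{lemma}
\begin{proof}
For (1), take the half-line that starts at the grid point nearest to the mode $y_0$. Its function $\phi_A$ is monotone, and $\phi_A(w)-\phi_A(-w)\gtrsim w$ by Assumption C.

For (2), use the cells $I_j=(j\ell,(j+1)\ell]$ at dyadic scales $\ell\in[\ell_0,n]$. For a cell to the right of $y_0$, define
\[
z_j=\sqrt\ell\,u(j\ell),\qquad\kappa(I_j)=z_j-z_{j+1}.
\]
Define $\kappa$ symmetrically to the left of $y_0$. Call a cell of length $\ell_0$ \emph{outer} if its distance from $y_0$ is at least $3\ell_0$. Let $Z_k=[y_0-k\ell_0,y_0+k\ell_0]$. By monotonicity on each side of the mode,
\begin{equation}\label{split}
h_0\le\int_{Z_5}\{u(y-\ell_0)-u(y)\}^2dy+4\sum_{I\text{ outer}}\kappa(I)^2 .
\end{equation}

\emph{Step 1: the mode.} Suppose the integral in (\ref{split}) is at least $h_0/2$. Let $c$ be the smaller of the values of $u$ at the two ends of $Z_{10}$. By symmetry, assume it is the value at the right end. Put $v=u-c$, which is nonnegative on $Z_{10}$. Then $h_0\le8\int_{Z_6}v^2$.

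Choose a grid point $y_1\in Z_9$ that maximizes the average $\bar p$ of $p$ over $[y_1-w,y_1+w]$. Choose a grid point $y_2\in[y_0+11\ell_0,y_0+12\ell_0]$, and let $A=(y_1,y_2]$. For $|t|\le\ell_0$ we have $p(y_1-t)\ge c^2\ge p(y_2-t)$. So $\phi_A$ is nondecreasing, and $\phi_A(w)-\phi_A(-w)\ge2w(\bar p-c^2)$. Also $\phi_A(w)\lesssim\ell_0\bar p$: a bounded number of averaging windows cover the range up to $y_0+8\ell_0$, and $p\le\bar p$ beyond it. By (\ref{Gamma}) and Jensen's inequality on each window,
\begin{equation}\label{mode}
\Gamma(A)\gtrsim\ell_0\big(\sqrt{\bar p}-c\big)^2\gtrsim\ell_0^{-1}\Big(\int_{Z_7}v\Big)^2 .
\end{equation}

Let $v_b(y)=b^{-1}\int_0^bv(y+t)\,dt$. Then $\int(v-v_b)^2\le h(b)=o(h_0)$, and $\int_{Z_6}v_b^2\le b^{-1}(\int_{Z_7}v)^2$. Thus (\ref{mode}) gives $\Gamma(A)\gtrsim h_0b/\ell_0$.

For $\cU_0$ we can do better. If $7\ell_0\le1/K$, the Lipschitz condition gives
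\[
\int_{Z_6}v^2\lesssim\ell_0^{-1}\Big(\int_{Z_7}v\Big)^2+\ell_0^3 .
\]
Otherwise $h_0\le2\lesssim\ell_0^2$. In both cases, (\ref{mode}) and part (1) give $\max_{\cA}\Gamma\gtrsim h_0$.

\emph{Step 2: a single steep cell.} We may now assume, by symmetry, that the outer cells to the right of $y_0$ have $\sum\kappa^2\ge h_0/16$. Those with left endpoint at least $n$ contribute at most $\ell_0p(n)\lesssim1/n=o(h_0)$, and we discard them.

For a remaining cell $I_j$, take $A=I_{j-1}\cup I_j\cup I_{j+1}$. Then $\phi_A$ is nondecreasing on $[-\ell_0,\ell_0]$. Let $\bar p$ be the average of $p$ within distance $w$ of the left end of $A$. We have
\[
\bar p\ge p(j\ell_0),\qquad\phi_A(w)\le3\ell_0\bar p,\qquad\phi_A(w)-\phi_A(-w)\ge2w\{\bar p-p((j+1)\ell_0)\}.
\]
So $\Gamma(A)\gtrsim\kappa(I_j)^2$. We are done unless every remaining cell has $\kappa^2\le h_0/L^2$, which we now assume.

\emph{Step 3: many steep cells at one scale.} Let $a_*$ be the dyadic number in $[L/\sqrt m,2L/\sqrt m)$. Consider cells to the right of $y_0$ with left endpoint at most $n$. Call such a cell \emph{steep} if $\kappa\ge a_*$. Call $I_j$ \emph{regular at level $\nu$}, for dyadic $\nu$, if
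\[
(j-6)\ell>y_0,\qquad\nu<z_{j+4}\le z_{j-5}\le2\nu .
\]
At a given scale and level, the regular cells have consecutive indices. Note that $z_j\le1$ whenever $(j-1)\ell>y_0$, because $z_j^2$ is then at most the probability of $I_{j-1}$. The decreasing sequence $z_j$ crosses each of the $O(L)$ dyadic levels in $[a_*/2,1]$ at most once. So each scale has only $O(L)$ steep cells that are not regular. At scale $\ell_0$, those that are outer contribute $O(h_0/L)$ to $\sum\kappa^2$.

Next, group the non-steep cells of length $\ell_0$ into maximal non-steep cells $I$ of length at most $n$ to the right of $y_0$. Since $u$ is monotone, the group in $I$ contributes at most
\[
(\ell_0/|I|)\,\kappa(I)^2\le(\ell_0/|I|)\,a_*^2 .
\]
The parent of $I$ is steep, or reaches the mode, or is longer than $n$. Only $O(L^2)$ groups have a parent that is not both steep and regular. They contribute $O(L^2a_*^2)=o(h_0)$.

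Thus a fixed fraction of $h_0$ comes either from steep regular cells of length $\ell_0$, or from groups with steep regular parents. In the first case, classify the cells by level and by the dyadic size of $\kappa$. In the second case, classify the parents by level and by scale. There are $O(L^2)$ classes. We obtain a scale $\ell$, a level $\nu$ and a dyadic $a\in[a_*,1]$ such that the number $k$ of regular cells at this scale and level with $\kappa\ge a$ satisfies
\begin{equation}\label{pigeon}
(\ell_0/\ell)\,ka^2\gtrsim h_0/L^2,\qquad\text{and either }\ell=\ell_0\text{ or }a=a_* .
\end{equation}
The $i$th of these cells from the right has $z_j\ge ia$, so its left neighbour has probability at least $i^2a^2$. Therefore $k\le(3/a^2)^{1/3}$.

\emph{Step 4: finding these cells.} The inequality of \citet{okamoto1959} states that
\[
P\big(|\hat Q(I)^{1/2}-Q(I)^{1/2}|>\epsilon\big)\le2e^{-m\epsilon^2}
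\]
for a fixed set $I$. With probability at least $3/4$, the error is therefore at most $a/16$ for all of the polynomially many cells used in (\ref{sets}). We work on this event. The assumption on $Q$ shows that $|Q(I_i)^{1/2}-Q'(I_i)^{1/2}|>a/16$ for at most $512h_0/(L^3a^2)$ indices $i$. This number is $o(k)$ by (\ref{pigeon}). Also $z_{i+2}\le Q'(I_i)^{1/2}\le z_{i-1}$ when $(i-1)\ell>y_0$. So all but $o(k)$ of the regular indices $j$ satisfy
\[
z_j-z_{j+1}-a/4\ \le\ \hat z_{j-2}-\hat z_{j+2}\ \le\ z_{j-3}-z_{j+4}+a/4 .
\]
Let $A$ be the set (\ref{sets}) with the positive sign, where $j_1,\dots,j_2$ are the regular indices at level $\nu$. Let $k'$ be the number of selected indices. The last display shows that $k'\ge k/2$, and that at least half of the selected indices have $z_{j-3}-z_{j+4}\ge a/4$.

Take $p$ right-continuous on $(y_0,\infty)$, and let $\mu$ be the positive measure $-dp$ there. For $|t|\le\ell_0$, the set $A-t$ lies to the right of $y_0$, so $\phi_A'(t)=\mu(A-t)$ almost everywhere. This set contains $((j-3)\ell,(j+4)\ell]$ for every selected $j$. Such an interval has $\mu$-measure $(z_{j-3}^2-z_{j+4}^2)/\ell$, and no point lies in more than seven of them. Hence
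\[
\phi_A'(t)\gtrsim k'a\nu/\ell,\qquad\phi_A(t)\le36k'\nu^2 .
\]
By (\ref{Gamma}), $\Gamma(A)\gtrsim(\ell_0/\ell)^2ka^2$. If $\ell=\ell_0$, this is $\gtrsim h_0/L^2$. Otherwise $a=a_*$, and
\[
\Gamma(A)\gtrsim\frac{h_0^2}{L^4ka_*^2}\gtrsim\frac{h_0^2}{L^4a_*^{4/3}}\gtrsim L^{-6}m^{2/3}h_0^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{suff}
Let Assumptions A--C hold, and let $b\in[1/n,1]$. Algorithm 1 has power at least $1-1/n$ if $H_p(f)\ge L^{25}\Psi$, in each of the following cases.
\begin{enumerate}
\item[(a)] $\Psi=h(b)+n^{-1}b^{-d/(2s)}+n^{-5/6}b^{-d/(4s)}$, and either $s\le d/2$ or $p\in\cU_0$.
\item[(b)] $\Psi=h(b_n)$.
\item[(c)] $\Psi=h(b)+n^{-1}b^{-d/(2s)}$, and there is $y_*\in[-K,K]$ such that $P(\varepsilon\le y_*)=0$ and $h(t)\le KP(\varepsilon\le y_*+t)$ for $0<t\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (b), set $b=b_n$. Fix $\xi$ and $g\in\cG_n$. Let $\delta$ be $f-g$ minus a median, so that $H=Eh(\delta)\ge H_p(f)$. Apply Lemma~\ref{groups}, and put $\ell_0=4\Delta$. The residual equals $\delta(X)-t_0$ plus an error whose density is a translate of $p$ by at most $4$. Define $\Gamma$ with this translate. For every fixed $A$, Lemma~\ref{groups}(ii) and the identity $\Var Z=\frac12E(Z-Z')^2$, with $Z'$ an independent copy of $Z$, give
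\[
V(A,\cB)\gtrsim\gamma\,\Gamma(A).
\]
We claim that in each block, with probability at least $3/4$, some $A\in\cA$ has
\begin{equation}\label{goal}
N\gamma\,\Gamma(A)\gtrsim L^5\Delta^{-d/(2s)} .
\end{equation}

In case (a), let $Q$ be the law of the residual. Let $Q'$ be its law when $\delta$ is replaced by $\delta1\{|\delta|\le\Delta\}$. By convexity, their squared Hellinger distance is at most $E[h(\delta);|\delta|>\Delta]$. Lemma~\ref{groups}(i) now verifies the hypotheses of Lemma~\ref{learn} with $m=N\asymp n/L^2$. Using $\gamma h_0^2\ge(\gamma h_0)^2$, we get
\begin{equation}\label{three}
N\gamma\max_{\cA}\Gamma\gtrsim L^{-20}\min\{nH,\ n^{5/3}H^2,\ nHb/\Delta\}.
\end{equation}
The first two terms in the minimum are at least $L^{25}b^{-d/(2s)}\ge L^{25}\Delta^{-d/(2s)}$. The third is absent for $p\in\cU_0$. If $s\le d/2$, then $b/\Delta\ge(b/\Delta)^{d/(2s)}$, so the third is also at least $L^{25}\Delta^{-d/(2s)}$.

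In case (b), Lemma~\ref{learn}(1) and (\ref{mod}) give a half-line with $\Gamma\gtrsim\Delta^2\gtrsim h(\Delta)b_n^2/h(b_n)$. Thus $N\gamma\Gamma\gtrsim L^{18}nb_n^2=L^{18}b_n^{-d/(2s)}$.

In case (c), let $y_*'$ be the translated edge. Take the left half-line that ends at the last grid point not exceeding $y_*'+w$. It has $\phi_A(w)=0$ and $\phi_A(-w)\ge P(\varepsilon\le y_*+w)\gtrsim h(\Delta)$. Thus $N\gamma\Gamma\gtrsim nH/L^7$. This proves (\ref{goal}) in all cases.

By (\ref{goal}), $NV(A,\cB)\gtrsim L^5\sqrt D$. In particular $D\le n^2$, so the algorithm uses $\cB$. Condition on the first part of the block and apply Lemma~\ref{two}(2). The block yields a statistic above $4\lambda_n$ with probability at least $9/16$. The blocks are independent given $\xi$. So the test accepts with probability at most $|\cG_n|2^{-J}\le1/n$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{power}}

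(1) If $s\le d/2$, then (\ref{bstar}) gives $r_n(p)\gtrsim b_n^2\ge n^{-2/3}$. Hence
\[
n^{-5/6}b_*^{-d/(4s)}\asymp\{n^{-2/3}r_n(p)\}^{1/2}\lesssim r_n(p).
\]
Apply Lemma~\ref{suff}(a) with $b=b_*$.

(2) Put $\lambda=n^{\tau/2}$. By (\ref{tau}), $\lambda^{2+d/(2s)}=n^{1/6}b_n^{d/(4s)}$. If $\lambda b_*\ge b_n$, then $h(b_n)\le4\lambda^2h(b_*)$, and Lemma~\ref{suff}(b) applies. Otherwise take $b=\lambda b_*$ in Lemma~\ref{suff}(a). The first two terms of $\Psi$ are $\lesssim\lambda^2h(b_*)$. The third is
\[
n^{1/6}\lambda^{-d/(4s)}b_*^{d/(4s)}h(b_*)\le n^{1/6}\lambda^{-d/(2s)}b_n^{d/(4s)}h(b_*)=\lambda^2h(b_*).
\]

(3) In each block, simulate $m=n^2$ errors from $p$. Build a list from each translate of this sample by a multiple of $\eta$ in $[-5,5]$. Let $\cA$ be the union of these lists, and increase $\mathcal N_n$ accordingly. The proof of Theorem~\ref{level} is unchanged. One translate is within $\eta$ of the one in the proof of Lemma~\ref{suff}, so Lemma~\ref{learn} applies to it with $Q=Q'$. Since $h_0\ge1/n$, we have $m^{2/3}h_0^2\ge h_0$. Only the first term remains in (\ref{three}), and we take $b=b_*$.\qed

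\medskip
The lower bounds use the second-moment method of \citet{ingster1993}. The usual prior of bumps with random signs does not suit general errors, since it makes the law of the departure vary with $x$, which a test could detect. We use random phases instead.

Fix a smooth $1$-periodic function $F$ with $|F|\le1$, equal to $1$ on $[0,1/4]$ and to $-1$ on $[1/2,3/4]$. Fix a smooth $\varphi$ that equals $1$ on $[0,1]^d$ and vanishes outside $[-1/2,3/2]^d$. Let $\Delta\to0$, and let $M\ge1$ be an integer with $M\Delta^{1/s}\log(1/\Delta)\to0$. Choose $\rho\in[C_1\Delta^{1/s},2C_1\Delta^{1/s}]$ with $1/(M\rho)$ an integer, where $C_1$ is a large constant. Let $\Theta_k$, $k\in\mathbb Z^d$, be uniform on $[0,1]$, periodic in $k_1$ with period $1/(M\rho)$, and otherwise independent. Put
\[
\Theta(x)=x_1+\sum_k\varphi(x/\rho-k)\Theta_k,\qquad\delta(x)=\Delta F(\Theta(x)).
\]
Fix $g_0\in\cG$, and let $X$ be uniform.

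\begin{lemma}\label{field}
(1) $g_0+\delta\in\Sigma(s,1)$, and $\Theta(x)$ is uniform modulo $1$ for every $x$.

(2) Let $\delta'$ be an independent copy of $\delta$, and let $Z=\int\Phi(x,\delta(x),\delta'(x))\,dx$ with $|\Phi|\le\Phi_0$. Then $Ee^{Z-EZ}\le\exp(CM\Delta^{d/s}\Phi_0^2)$.

(3) With probability tending to $1$, $H_p(g_0+\delta)\ge h(\Delta)/32$ for all $p\in\cU$.
\end{lemma}
\begin{proof}
The derivatives of $\delta$ of order $j$ are $O(\Delta\rho^{-j})$. At every $x$, some $\Theta_k$ has coefficient exactly $1$. This gives (1).

If a function $Z$ of independent variables changes by at most $c_i$ when the $i$th variable changes, then $Ee^{Z-EZ}\le\exp(\sum c_i^2/8)$ \citep{mcdiarmid1989}. Here there are $O(1/(M\rho^d))$ variables, and each affects a set of measure $O(M\rho^d)$. This gives (2).

For a fixed function $\psi$, the measure of $\{x:|\delta(x)-\psi(x)|\ge\Delta\}$ has mean at least $1/4$. By (2), it is at least $1/8$ except with probability $\exp\{-1/(CM\Delta^{d/s})\}$. Take a union bound over a $\Delta/2$-net of the functions $g-g_0+c$ with $g\in\cG$ and $|c|\le3$. This net has size polynomial in $1/\Delta$, and larger $|c|$ is trivial. We obtain $H_p(g_0+\delta)\ge h(\Delta/2)/8\ge h(\Delta)/32$.
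\end{proof}

In the remaining proofs we subtract $g_0(X_i)$ from $Y_i$. A valid test has level $\alpha$ under any mixture of null distributions. Its average power under a mixture of alternatives is therefore at most $\alpha$ plus the total variation distance between the two mixtures.

\medskip\noindent\textbf{Proof of Theorem~\ref{oracle}}

Take $M=1$, and let $\Delta$ solve $nh(\Delta)=c_0\Delta^{-d/(2s)}$ for a small $c_0>0$. By (\ref{mod}), $\Delta\to0$ uniformly in $p$. Also $r_n(p)\le(1+1/c_0)h(\Delta)$. Write $p_t=p(\cdot-t)$. For the null distribution, take $f=g_0$ and the error density $q=\int_0^1p_{\Delta F(\theta)}\,d\theta$.

We have $q\ge\max(p_\Delta,p_{-\Delta})/4$. For $|t|\le\Delta$, this gives $p_t\le4q$ at distance at least $\Delta$ from the mode. Closer to the mode, Assumption C gives $q\ge1/(4K)$ and $p_t\le K$. So $p_t\lesssim q$ everywhere. By convexity of the squared Hellinger distance,
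\[
\int\frac{(p_t-q)^2}q\lesssim\int(\sqrt{p_t}-\sqrt q)^2\le h(2\Delta)\le4h(\Delta).
\]
Let $\chi(t,t')=\int(p_t-q)(p_{t'}-q)/q$, so that $|\chi|\lesssim h(\Delta)$ on $[-\Delta,\Delta]^2$. The likelihood ratio of the mixture over $\delta$ has null second moment $E(1+Z)^n\le Ee^{nZ}$, where $Z=\int\chi(\delta(x),\delta'(x))\,dx$. By Lemma~\ref{field}(1), $EZ=0$. By Lemma~\ref{field}(2), the second moment is at most
\[
\exp\{C\Delta^{d/s}n^2h(\Delta)^2\}=\exp(Cc_0^2).
\]
For small $c_0$, the total variation distance is at most $\epsilon/2$. Lemma~\ref{field}(3) completes the proof.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{price}}

We hide many steep drops in the error density. Densities with randomly placed steps are also used by \citet{compton2025} for location estimation. Fix a small $\epsilon>0$, and put
\[
\Delta=n^{-\epsilon}b_n,\qquad M=\lceil n^\epsilon\rceil,\qquad m=\lceil n^{1/3}\rceil .
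\]
Since $s>d/2$, we have $m\Delta\to0$.

\emph{Step 1: the error densities.} Let $p_0$ be the Cauchy density. Let $G$ be smooth, odd and nondecreasing, with $G=1$ on $[1,\infty)$. Put
\[
\psi(y)=c_1m^{-1}\{G(4my)-G(y/\Delta)\}.
\]
Divide $[1,2]$ into $m$ equal periods. Let $\omega_j$ be uniform on the central quarter of the $j$th period, independently over $j$, and define
\[
p_\omega(y)=p_0(y)+\sum_j\psi(y-\omega_j).
\]
The function $\psi$ is odd and supported in $[-1/(4m),1/(4m)]$, and $\psi'\le4c_1\|G'\|_\infty$. So $p_\omega\in\cU_0$ if the constant $c_1$ is small.

Put $I=1/(m\Delta)$. The Fisher information of $p_\omega$ is $O(I)$, so $h(t)\lesssim It^2$ and $r_n(p_\omega)\lesssim n^{-1}(nI)^{d/(4s+d)}$. Each of the $m$ drops contributes $\gtrsim\Delta/m^2$ to $h(\Delta)$, so $h(\Delta)\gtrsim I\Delta^2$. Therefore
\[
h(\Delta)/r_n(p_\omega)\gtrsim n^{-2\epsilon}I^{4s/(4s+d)}\gtrsim n^{\tau-2\epsilon}.
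\]
Choose $2\epsilon<\tau-\tau'$. Let $P_1$ be the mixture with $f=g_0+\delta$ and error density $p_\omega$, where $\delta$ and $\omega$ are independent. Let $P_0$ be the mixture with $f=g_0$ and error density
\[
q_\omega(y)=\int_0^1p_\omega(y-\Delta F(\theta))\,d\theta .
\]
By Lemma~\ref{field}(3), it suffices to prove that $P_0$ and $P_1$ merge in total variation.

\emph{Step 2: the likelihood ratio.} Write $\varrho_\omega(y,t)=p_\omega(y-t)/q_\omega(y)-1$. For $|t|\le\Delta$,
\begin{equation}\label{env}
|\varrho_\omega(y,t)|\lesssim\Delta+m^{-1}1\{\min\nolimits_j|y-\omega_j|\le2\Delta\}.
\end{equation}
The periodic function $\theta\mapsto\varrho_\omega(y,\Delta F(\theta))$ has mean zero. Its derivatives of each fixed order are bounded uniformly in $y$, $\omega$ and $n$. Its average over $M$ equally spaced points is thus smaller than any power of $1/M$. Increasing $x_1$ by $1/M$ increases $\Theta(x)$ by $1/M$. Hence
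\begin{equation}\label{lin}
\Big|\int\varrho_\omega(y,\delta(x))\,dx\Big|\le n^{-2}\quad\text{for all }y,\omega,\delta .
\end{equation}
Let $\mathbf Y=(Y_1,\dots,Y_n)$, and let $E_{\omega|\mathbf Y}$ denote the posterior expectation under $P_0$. Then
\[
\Lambda=\frac{dP_1}{dP_0}=E_{\omega|\mathbf Y}E_\delta\prod_i\{1+\varrho_\omega(Y_i,\delta(X_i))\}.
\]
Under $P_0$ the covariates are independent of $\mathbf Y$. By (\ref{lin}), $E_0(\Lambda\mid\mathbf Y)=1+O(1/n)$. Let $\omega,\omega'$ be independent posterior draws. Then (\ref{lin}) and Lemma~\ref{field}(1)--(2) give
\begin{equation}\label{second}
E_0(\Lambda^2\mid\mathbf Y)\le e^{2/n}E_{\omega,\omega'|\mathbf Y}\exp(CM\Delta^{d/s}\Omega^2),
\end{equation}
where $\Omega=\sum_i\sup_{|t|,|t'|\le\Delta}|\varrho_\omega(Y_i,t)\varrho_{\omega'}(Y_i,t')|$.

\emph{Step 3: two posterior draws rarely agree.} On the $j$th period, $q_\omega$ depends only on $\omega_j$, and outside $[1,2]$ it does not depend on $\omega$. So the $\omega_j$ are independent under the posterior. Let $V_j$ be the prior mean of the squared posterior density of $\omega_j$, with the density taken relative to the prior $\pi$.

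Let $l(\omega_j)$ be the likelihood ratio of the value $\omega_j$ against its true value. Each of its $n$ factors has mean $1$, is within $O(1/m)$ of $1$, and differs from $1$ with probability $O(1/m)$. Thus $E_0l^{\pm4}\le(1+Cm^{-3})^n\lesssim1$. By Jensen's inequality, $V_j\le\int l^2d\pi\int l^{-2}d\pi$. The Cauchy--Schwarz inequality gives $E_0V_j\lesssim1$.

Let $\mathcal E$ be the event that $\sum_jV_j\le mL$ and that every interval of length $4\Delta$ in $[1,2]$ contains at most $Cn\Delta$ responses. The inequalities of Markov and Chernoff give $P_0(\mathcal E)\to1$. Put $\Xi=\#\{j:|\omega_j-\omega_j'|\le4\Delta\}$. Given $\mathbf Y$, this is a sum of $m$ independent indicators. The $j$th has mean at most $32m\Delta V_j$, by the inequality $2ab\le a^2+b^2$. So on $\mathcal E$ the conditional mean $\bar\Xi$ is at most $32m^2\Delta L$. By (\ref{env}),
\[
\Omega\lesssim n\Delta^2+n\Delta m^{-2}\,\Xi\lesssim n\Delta^2L+n\Delta m^{-2}|\Xi-\bar\Xi| .
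\]
Since $m^3\ge n$, the exponent in (\ref{second}) is at most
\[
CM\Delta^{d/s}(n\Delta^2L)^2+CM\Delta^{d/s}n\Delta^2\,(\Xi-\bar\Xi)^2/m .
\]
The first term and the coefficient of $(\Xi-\bar\Xi)^2/m$ both tend to $0$, because $n\Delta^{2+d/(2s)}\le n^{-2\epsilon}$ and $M\le2n^\epsilon$. Hoeffding's lemma gives $E[\exp\{(\Xi-\bar\Xi)^2/m\}\mid\mathbf Y]\le\sqrt2$. By Jensen's inequality, (\ref{second}) is therefore at most $1+o(1)$, uniformly on $\mathcal E$.

It follows that $E_0\{(\Lambda-1)^2\mid\mathbf Y\}\to0$ uniformly on $\mathcal E$. The total variation distance is $E_0(1-\Lambda)_+\le P_0(\mathcal E^c)+o(1)$, which tends to $0$.\qed

\end{document}
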